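\documentclass{article}
\usepackage{natbib}
\bibpunct[:]{(}{)}{,}{a}{}{,}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The exact trade-off between overfitting and underfitting exponents in volatility regression with an exogenous elliptic covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable selection is considered for a scalar volatility regression observed $n$ times on a fixed interval. The covariate is exogenous and uniformly elliptic, with bounded drift and a positive initial density. Let $e^{-\lambda}$ be the worst-case probability of overfitting and $e^{-\mu}$ the probability of underfitting, where $\lambda$ and $n/\lambda$ exceed every power of $\log n$. If the volatility functions of the underfitted models meet the true one, and do so uniformly transversally, then the best possible exponents obey the product law $\lambda\mu\sim Kn$ with an explicit constant $K$. An explicit selector attains it without knowing the law of the covariate. For analytic periodic models we find the exact curve for tangencies of every order, the constant being given by a ground state energy. In one-parameter log-linear models with transversal crossing, the Bridge with a weight of smaller power order than $\sqrt n$ misses the curve by a power of $n$. \vspace{6pt}\\
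{\it Keywords}: Quasi likelihood analysis; Variable selection; Error exponent; Non-ergodic statistics.
\end{abstract}

\section{Introduction}

A variable selection method can fail in two ways. It overfits when it keeps a coefficient that is zero, and it underfits when it discards one that is not. A common method reads the selected variables from
\begin{align*}
\hat\theta_n\in\underset{\theta\in\Theta}{\rm argmax}\Bigl\{\Hn(\theta)-\xi_n\sum_{j=1}^{\sf p}|\theta_j|^q\Bigr\},
\end{align*}
where $\Hn$ is a quasi log likelihood function and the penalty is the Bridge of \cite{ff}. The weight $\xi_n$ balances one kind of error against the other.

\cite{ky} analyzed such estimators through the polynomial type large deviation inequality of \cite{y}. Their Theorems 5 and 6 bound the two error probabilities separately, at polynomial rates. Their application is the volatility regression of \cite{uy}, in which the time horizon is fixed and the Fisher information remains random in the limit. Selection consistency has also been obtained for multiple penalties \citep{di}, under boundary constraints \citep{yy}, and for Schwarz type criteria \citep{em18,em26}. Tests on the volatility with prescribed error levels are studied by \cite{mrs} and \cite{br}.

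These results leave open how much of one error must be accepted in order to reduce the other. For independent observations, the corresponding testing problem was solved by \cite{ch} and \cite{ho}, and both error exponents can be of order $n$. See \cite{lly} for separate parametric families and \cite{gk} for Ornstein--Uhlenbeck models observed over a long time. To our knowledge, the trade-off has not been determined for volatility regression.

In this paper we determine it for a scalar response and an exogenous uniformly elliptic covariate, under Conditions [B1]--[B3] below. Write the worst-case probability of overfitting as $e^{-\lambda_n}$ and the probability of underfitting at $\theta^*$ as $e^{-\mu_n}$. We assume that $\lambda_n$ and $n/\lambda_n$ grow faster than every power of $\log n$. When the underfitted volatility functions cross the true one transversally, the boundary of the attainable region is
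\begin{align}
\lambda_n\mu_n\sim Kn,\qquad K=\frac T8\inf\biggl|a(x)'\partial_x\log\frac{\sigma(x,\theta)}{\sigma(x,\theta^*)}\biggr|^2. \label{product}
\end{align}
Here $T$ is the horizon, $\sigma$ is the volatility function and $a$ is the diffusion coefficient of the covariate. The infimum runs over underfitted $\theta$ and crossing points $x$. For analytic periodic models with tangencies of maximal order $k$, the product is replaced by an explicit function $F_k(\lambda_n,\mu_n)$, and $K$ comes from Schr\"odinger operators with polynomial potentials. One selector, which uses $a$, attains the boundary at all such $\theta^*$ simultaneously. In the transversal case an explicit selector that does not use $a$ attains it too.

The reason for (\ref{product}) is that the covariate may linger near a crossing. If it does so with probability $e^{-I}$, and the remaining Kullback--Leibler information is $V$, then Heisenberg's inequality gives $IV\ge Kn$. The two exponents are $I+\gamma^2V$ and $I+(1-\gamma)^2V$ for some $\gamma\in(0,1)$, and the least favorable choice makes their product equal to $IV$.

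Several of our tools are classical. The exponential tilting goes back to \cite{ch} and \cite{ho}. The Dirichlet form as the cost of an occupation measure is due to \cite{dv}, and the Brownian case of Lemma \ref{lsuper} corresponds to the formula of \cite{cm}. We use the localization formula as in \cite{si}, and limit operators with polynomial coefficients in the spirit of \cite{hm}.

Section \ref{smodel} introduces the model and Section \ref{scurve} defines the curve. Section \ref{sldi} proves an exponential type large deviation inequality, and Section \ref{sprob} shows that the curve is the exact boundary. The explicit selector is constructed in Section \ref{sexp}. Section \ref{sapp} computes $K$ in examples and compares the curve with the Bridge.

\section{Volatility regression model}\label{smodel}

Let $\Theta\subset\R^{\sf p}$ be a product of compact intervals containing $0$. Under $P_\theta$, suppose that
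\begin{align*}
Y_t=\int_0^tb_sds+\int_0^t\sigma(X_s,\theta)dw_s,\qquad
X_t=X_0+\int_0^t\tilde b_sds+\int_0^ta(X_s)d\tilde w_s
\end{align*}
for $t\in[0,T]$. Here $Y$ is real valued, $X$ takes values in $\R^{\sf d}$, $\sigma>0$, and $(w,\tilde w)$ is a $(1+{\sf d})$-dimensional standard Wiener process. We observe $(X_{t_i},Y_{t_i})_{0\le i\le n}$, where $t_i=ih$, $h=T/n$ and $T$ is fixed. With $\ell=\log\sigma$ and $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$, let
\begin{align*}
\Hn(\theta)=-\sum_{i=1}^n\Bigl\{\ell(X_{t_{i-1}},\theta)+\frac{(\Delta_iY)^2}{2h\,\sigma(X_{t_{i-1}},\theta)^2}\Bigr\}.
\end{align*}
A prime on a vector or matrix denotes transposition, and $\partial$ denotes differentiation in the space variable. The positive constants $c$ and $C$ may change from line to line.

\begin{description}
\item[{[B1]}] For every multi-index $\nu$, $\partial^\nu\ell$ is continuous on $\R^{\sf d}\times\Theta$, and it is bounded if $|\nu|\ge1$. Moreover $|\ell(x,\theta)-\ell(x,\vartheta)|\le C(1+|x|)|\theta-\vartheta|$.
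\item[{[B2]}] The function $a$ and all its derivatives are bounded, and $A=aa'$ is uniformly positive definite. The variable $X_0$ has a continuous density with $0<p_0(x)\le Ce^{-c|x|}$. Neither $a$ nor $p_0$ depends on $\theta$. The processes $\tilde b_t$ and $b_t/\sigma(X_t,\theta)$ are progressively measurable and bounded uniformly in $\theta$.
\end{description}
These two conditions are in force throughout the paper.

Let $\cJ(\theta)=\{j;\theta_j\ne0\}$ and fix $\theta^*\in\Theta\setminus\{0\}$. A selector is a subset $\cJ_n$ of $\{1,\ldots,{\sf p}\}$ depending measurably on the data. Its error probabilities are
\begin{align*}
\alpha_n=\sup_{\theta\in\Theta}P_\theta\bigl(\cJ_n\not\subset\cJ(\theta)\bigr),\qquad
\beta_n=P_{\theta^*}\bigl(\cJ_n\not\supset\cJ(\theta^*)\bigr).
\end{align*}
We call a sequence $\lambda_n$ \emph{admissible} if $\lambda_n$ and $n/\lambda_n$ both grow faster than every power of $\log n$.

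Write $g_{\theta,\vartheta}=\ell(\cdot,\vartheta)-\ell(\cdot,\theta)$ and $g_\theta=g_{\theta^*,\theta}$. The underfitted parameters and their crossings are
\begin{align*}
\Theta^-=\{\theta\in\Theta;\cJ(\theta)\not\supset\cJ(\theta^*)\},\qquad
\cZ=\{(\theta,x)\in\Theta^-\times\R^{\sf d};g_\theta(x)=0\}.
\end{align*}
\begin{description}
\item[{[B3]}] $\cZ$ is not empty, and one of the following holds.
\begin{description}
\item[(T)] $\inf_{\theta\in\Theta^-,\,x}\{|g_\theta(x)|+|\partial g_\theta(x)|\}>0$.
\item[(A)] $\ell$ is real analytic on a neighborhood of $\R^{\sf d}\times\Theta$, the functions $\ell$ and $a$ are periodic in $x$ with respect to a common lattice of full rank, and $g_\theta\not\equiv0$ for every $\theta\in\Theta^-$.
\end{description}
\end{description}
Let $k$ be the largest order of vanishing of $g_\theta$ at $x$ over $(\theta,x)\in\cZ$. Under (T) we have $k=1$. Under (A), the sets where all derivatives of order at most $m$ vanish are compact modulo the lattice and decrease to the empty set, so $k$ is finite. In both cases
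\begin{align}
\inf_{\theta\in\Theta^-,\,x}\ \sum_{|\nu|\le k}|\partial^\nu g_\theta(x)|>0. \label{jet}
\end{align}

\begin{remark}
Unlike \cite{ky}, we allow $\sigma$ to approach zero, so that $\sigma(x,\theta)=e^{\theta'x}$ is covered. On the other hand, we do not treat covariates driven by $w$, degenerate covariates or a vector valued response.
\end{remark}

\section{Trade-off curve}\label{scurve}

In this section we assume [B3]. For $r>0$ put
\begin{align*}
g_{\theta,x,r}(y)=r^{-k}g_\theta\bigl(x+ra(x)y\bigr).
\end{align*}
Let $\cP$ be the set of locally uniform limits of $g_{\theta_m,x_m,r_m}$ with $\theta_m\in\Theta^-$, $x_m\in\R^{\sf d}$ and $r_m\to0$. By [B1], $g_{\theta,x,r}$ differs from its Taylor polynomial of degree $k$ at $0$ by at most $Cr|y|^{k+1}$. Hence the members of $\cP$ are polynomials, and the convergence is equivalent to that of these Taylor polynomials. Define
\begin{align*}
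\cI(u)=\frac T2\int|\partial u|^2dy,\qquad
K=\inf_{\Pi\in\cP}\inf_u\ \cI(u)^k\int\Pi^2u^2dy,
\end{align*}
where $u$ runs over the compactly supported functions in $H^1(\R^{\sf d})$ with $\int u^2=1$.

The scaling $(\Pi,u)\mapsto(t^{-k}\Pi(t\,\cdot),t^{{\sf d}/2}u(t\,\cdot))$ preserves $\cP$. It multiplies $\cI(u)$ by $t^2$ and $\int\Pi^2u^2$ by $t^{-2k}$. Minimizing over $t$, we obtain
\begin{align}
\inf_{\Pi\in\cP}\inf_u\Bigl\{\cI(u)+\int\Pi^2u^2dy\Bigr\}=\Bigl(\frac K{c_k}\Bigr)^{\frac1{k+1}},\qquad c_k=\frac{k^k}{(k+1)^{k+1}}. \label{ground}
\end{align}

\begin{lemma}\label{lK}
\begin{description}
\item[(i)] $0<K<\infty$.
\item[(ii)] If $k=1$, then $K=\frac T8\inf_{(\theta,x)\in\cZ}|a(x)'\partial g_\theta(x)|^2$. Moreover, for every $K''<K$ there is $\delta_0>0$ such that $\frac T8|a(x)'\partial g_\theta(x)|^2\ge K''$ whenever $\theta\in\Theta^-$ and $|g_\theta(x)|\le\delta_0$.
\item[(iii)] For every $K'>K$ there are $\Pi$ and $u$ with $\cI(u)^k\int\Pi^2u^2<K'$, and a bounded family $(\theta_r,x_r)$ in $\Theta^-\times\R^{\sf d}$ such that $g_{\theta_r,x_r,r}\to\Pi$ as $r\to0$.
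\end{description}
\end{lemma}

\begin{proof}
(i) A zero of order $k$ produces a member of $\cP$, so $K<\infty$. Along a sequence defining $\Pi\in\cP$, the derivatives of $g_{\theta_m}$ at $x_m$ of order less than $k$ tend to zero. By (\ref{jet}), the part of degree $k$ of $\Pi$ has norm at least $c$, and the same is true of every translate of $\Pi$. The unit sphere of the polynomials of degree at most $k$ is compact, so $|\Pi|\ge c$ on at least half of each unit cube. Poincar\'e's inequality on these cubes gives $\int|\partial u|^2+\int\Pi^2u^2\ge c_0$, with $c_0>0$ independent of $\Pi$ and $u$. Scaling so that $\int|\partial u|^2=c_0/2$, we get $K>0$.

(ii) For $\Pi(y)=z+\zeta'y$, Heisenberg's inequality and its sharpness show that the infimum over $u$ equals $T|\zeta|^2/8$. Every $(\theta,x)\in\cZ$ produces $\zeta=a(x)'\partial g_\theta(x)$. Conversely, let $|g_\theta(x)|$ be small. Then $|\partial g_\theta(x)|\ge c$ by (\ref{jet}). The second derivatives are bounded, so $g_\theta$ has a zero within distance $C|g_\theta(x)|$ of $x$, on the line in the direction of $\partial g_\theta(x)$. Since $a'\partial g_\theta$ is uniformly Lipschitz, both assertions follow.

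(iii) If $k=1$, a constant family in $\cZ$ suffices by (ii). Otherwise (A) holds. Take any $\Pi\in\cP$ and a sequence defining it. By periodicity we may assume $x_m\to x_\infty$. Then $r_m^{|\nu|-k}\partial^\nu g_{\theta_m}(x_m)$ has a limit $z_\nu$ for $|\nu|\le k$. For $\epsilon>0$, consider the set of $(r,\theta,x)\in(0,1]\times\Theta^-\times\R^{\sf d}$ satisfying
\begin{align*}
|x-x_\infty|\le\epsilon,\qquad|\partial^\nu g_\theta(x)-z_\nu r^{k-|\nu|}|\le\epsilon r^{k-|\nu|}\quad(|\nu|\le k).
\end{align*}
This set is semianalytic and relatively compact, and such a set has finitely many connected components \citep[Corollary 2.7]{bm}. Its projection to the $r$-axis is thus a finite union of intervals. The projection accumulates at $0$, so it contains an interval $(0,r_\epsilon)$. Letting $\epsilon$ tend to zero slowly with $r$ gives the family.
\end{proof}

For $\lambda,\mu>0$, define
\begin{align*}
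F_k(\lambda,\mu)=c_k\min_{0<\gamma<1}\frac{\{(1-\gamma)\lambda+\gamma\mu\}^{k+1}}{\gamma(1-\gamma)}.
\end{align*}
This function is symmetric, strictly increasing in each variable and homogeneous of degree $k+1$, hence continuous. We have $F_1(\lambda,\mu)=\lambda\mu$ and $F_k(\lambda,\lambda)=4c_k\lambda^{k+1}$.

\begin{lemma}\label{lF}
Let $\gamma$ attain the minimum, and put
\begin{align*}
N=(1-\gamma)\lambda+\gamma\mu,\qquad I=\frac{kN}{k+1},\qquad V=\frac N{(k+1)\gamma(1-\gamma)}.
\end{align*}
Then $\lambda=I+\gamma^2V$, $\mu=I+(1-\gamma)^2V$, $F_k(\lambda,\mu)=I^kV$ and $(k+1)\gamma\mu\ge N$. Moreover $I\asymp\lambda\wedge\mu$ and $V\asymp\lambda\vee\mu$, with constants depending only on $k$.
\end{lemma}

\begin{proof}
The identities $F_k=I^kV$ and $N=I+\gamma(1-\gamma)V$ are immediate. The first order condition for $\gamma$ reads $\mu-\lambda=(1-2\gamma)V$. Solving for $\lambda$ and $\mu$ gives their expressions, and then $(k+1)\gamma\mu=k\gamma N+(1-\gamma)N\ge N$. Finally, $\frac k{k+1}(\lambda\wedge\mu)\le I\le\lambda\wedge\mu$ and $V/4\le\lambda\vee\mu\le I+V\le(k/4+1)V$.
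\end{proof}

Given an admissible sequence $\lambda_n$, we define $\mu_n$ as the unique solution of
\begin{align}
F_k(\lambda_n,\mu_n)=Kn. \label{curve}
\end{align}
By Lemma \ref{lF}, $\mu_n\asymp n/\lambda_n^k$ if $\mu_n\ge\lambda_n$, and $\mu_n\asymp(n/\lambda_n)^{1/k}$ otherwise. In particular $\mu_n$ is admissible.

We next connect $K$ with the operators that arise from the covariate. For bounded $W\ge0$ let
\begin{align*}
\cE(W)=\inf\Bigl\{\frac T2\int|a'\partial\varphi|^2dx+\int W\varphi^2dx;\ \varphi\in C_c^\infty(\R^{\sf d}),\ \int\varphi^2dx=1\Bigr\}.
\end{align*}
Note that $0\le\cE(W)\le\sup W$. From now on $\delta_n=1/\log n$.

\begin{lemma}\label{lspec}
If $s_n$ grows faster than every power of $\log n$, then
\begin{align*}
\inf_{\theta\in\Theta^-}\cE\bigl(s_n(|g_\theta|\wedge\delta_n)^2\bigr)\ge(1-o(1))(Ks_n/c_k)^{\frac1{k+1}}.
\end{align*}
\end{lemma}

\begin{proof}
Put $r=s_n^{-1/(2k+2)}$, so that $\delta_nr^{-k}\to\infty$. Consider a subsequence along which $r^2$ times the left-hand side has a finite limit $e_*$. Fix $M\ge1$. Take a locally finite family of smooth functions $\chi_m$, each supported in a ball of radius $Mr$, with $\sum\chi_m^2=1$ and $\sum|\partial\chi_m|^2\le C(Mr)^{-2}$. Then
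\begin{align*}
\sum_m|a'\partial(\chi_m\varphi)|^2=|a'\partial\varphi|^2+\varphi^2\sum_m|a'\partial\chi_m|^2.
\end{align*}
Therefore restricting $\varphi$ to be supported in some ball of radius $Mr$ raises the infimum by at most $C(Mr)^{-2}$. Choose a nearly optimal $\theta_n$ and such a $\varphi$, let $x_n$ be the center of its ball, and substitute $x=x_n+ra(x_n)y$. Since $a$ is Lipschitz and uniformly invertible, we obtain functions $u_n$, supported in $\{|y|\le CM\}$, with $\int u_n^2=1$ and
\begin{align*}
\cI(u_n)+\int\bigl(|g_{\theta_n,x_n,r}|\wedge\delta_nr^{-k}\bigr)^2u_n^2dy\le e_*+CM^{-2}+o(1).
\end{align*}
Along a further subsequence $u_n\to u$ weakly in $H^1$, in $L^2$ and almost everywhere.

The Taylor polynomials of $g_{\theta_n,x_n,r}$ are bounded. Otherwise, after normalization, a subsequence would converge to a nonzero polynomial. Then $|g_{\theta_n,x_n,r}|\to\infty$ almost everywhere, and Fatou's lemma would contradict the last display. Thus we may assume $g_{\theta_n,x_n,r}\to\Pi\in\cP$. Lower semicontinuity gives $\cI(u)+\int\Pi^2u^2\le e_*+CM^{-2}$. Apply (\ref{ground}) and let $M\to\infty$.
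\end{proof}

\section{Exponential type large deviation inequality}\label{sldi}

Condition [B3] is not needed in this section. Let $Q$ be the law of the diffusion $X$ with generator $\mathcal L=\frac12{\rm div}(A\partial\,\cdot)$ and initial density $p_0$. We keep the notation $\tilde w$ for its driving Wiener process. Under $Q_\theta$, let $X$ have law $Q$ and, given $X$, let the $\Delta_iY$ be independent with laws $N(0,h\sigma(X_{t_{i-1}},\theta)^2)$. Then $\Hn$ is an exact log likelihood for the family $(Q_\theta)$. Expectations refer to these measures unless stated otherwise.

Put $o_i=\sup_{t_{i-1}\le t\le t_i}|X_t-X_{t_{i-1}}|$. The coefficients of $X$ are bounded, so $E[e^{co_i^2/h}|\mathcal F_{t_{i-1}}]\le2$, where $(\mathcal F_t)$ is the filtration of $X$. Hence, for a large constant $C_0$, the event
\begin{align*}
G_n=\Bigl\{\sum_io_i^2\le C_0,\ \sup_t|X_t|\le n\Bigr\}
\end{align*}
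satisfies $Q(G_n^c)\le Ce^{-cn}$. For a Lipschitz function $f$, Minkowski's inequality gives
\begin{align}
\biggl|\Bigl(\sum_if(X_{t_{i-1}})^2\Bigr)^{1/2}-\Bigl(\frac1h\int_0^Tf(X_t)^2dt\Bigr)^{1/2}\biggr|\le\sqrt{C_0}\,{\rm Lip}(f)\quad\text{on }G_n. \label{riemann}
\end{align}

When working under $Q_\theta$, we write $L(\vartheta)=\Hn(\vartheta)-\Hn(\theta)$ and $Z_i=g_{\theta,\vartheta}(X_{t_{i-1}})$. There are independent standard normal variables $\varepsilon_i$, independent of $X$, such that
\begin{align}
L(\vartheta)=-\sum_i\Bigl\{Z_i+\frac12(e^{-2Z_i}-1)\varepsilon_i^2\Bigr\},\qquad
E[e^{\gamma L(\vartheta)}|X]=e^{-\sum_i\psi_\gamma(Z_i)}. \label{mgf}
\end{align}
Here $\psi_\gamma(z)=\gamma z+\frac12\log(1-\gamma+\gamma e^{-2z})$, and $\gamma$ is any real number for which the logarithms are defined. We have $\psi_\gamma(0)=\psi_\gamma'(0)=0$ and $\psi_\gamma''(z)=2\gamma(1-\gamma)\{(1-\gamma)e^z+\gamma e^{-z}\}^{-2}$. Thus, for $0\le\gamma\le1$ and $0<\delta<1/3$,
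\begin{align}
\psi_\gamma(z)\ge(1-2\delta)\gamma(1-\gamma)(|z|\wedge\delta)^2. \label{psi}
\end{align}
Together with (\ref{riemann}), this yields on $G_n$
\begin{align}
\sum_i\psi_\gamma(Z_i)\ge\frac{(1-3\delta)\gamma(1-\gamma)}h\int_0^T(|g_{\theta,\vartheta}(X_t)|\wedge\delta)^2dt-\frac C\delta. \label{psisum}
\end{align}

The next lemma shows that error exponents that diverge and are $o(n)$ may be computed under $Q_\theta$.

\begin{lemma}\label{ltransfer}
For every $\epsilon\in(0,1)$ there are $C$ and $c$ such that
\begin{align*}
P_\theta(B)\le CQ_\theta(B)^{1-\epsilon}+Ce^{-cn},\qquad Q_\theta(B)\le CP_\theta(B)^{1-\epsilon}+Ce^{-cn}
\end{align*}
for all $n$, all $\theta$ and all events $B$ determined by the data.
\end{lemma}

\begin{proof}
By Girsanov's theorem, change $b$ to $0$ and $\tilde b$ to the drift of $\mathcal L$, and call the new measure $P_\theta^0$. The shifts of $w$ and $\tilde w$ are bounded, so each positive or negative moment of the density is bounded uniformly in $\theta$.

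Under $P^0_\theta$, the process $X$ has law $Q$ and is independent of the Wiener process driving $Y$. Given $X$, the $\Delta_iY$ are therefore independent centered normal variables with variances $h\sigma(X_{t_{i-1}},\theta)^2e^{2z_i}$, where $|z_i|\le Co_i$. Fix $\gamma\in\R$ and take $\delta>0$ small, depending on $\gamma$. On $G_n\cap\{\max o_i\le\delta\}$, the conditional moment of order $\gamma$ of their density with respect to $Q_\theta(\cdot|X)$ is
\begin{align*}
\exp\Bigl(-\sum_i\psi_\gamma(z_i)\Bigr)\le\exp\Bigl(C\sum_io_i^2\Bigr)\le C.
\end{align*}
The complement of this event has probability at most $Ce^{-cn}$. Each assertion now follows from two applications of H\"older's inequality.
\end{proof}

Let $G_n'=G_n\cap\{\sum\varepsilon_i^2\le2n\}$. Its complement also has probability at most $Ce^{-cn}$.

\begin{lemma}\label{lnet}
For large $n$ the following holds on $G_n'$. If $L(\vartheta)\ge-n^2$ and $|\tilde\vartheta-\vartheta|\le n^{-4}$, then $L(\tilde\vartheta)\ge L(\vartheta)-1$.
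\end{lemma}

\begin{proof}
By [B1] we have $|Z_i|\le Cn$, so (\ref{mgf}) gives $\sum e^{-2Z_i}\varepsilon_i^2\le Cn^2$. Passing to $\tilde\vartheta$ changes each $Z_i$ by at most $Cn^{-3}$, and hence changes $L$ by $O(1/n)$.
\end{proof}

Define
\begin{align*}
\cE_n(\theta,\vartheta,\gamma)&=\cE\Bigl((1-3\delta_n)\,n\gamma(1-\gamma)\,(|g_{\theta,\vartheta}|\wedge\delta_n)^2\Bigr),\\
\Lambda_n(\theta)&=\sup_{\vartheta\in\Theta}\ \max_{\gamma\in\{\frac1n,\ldots,\frac{n-1}n\}}\Bigl\{\gamma\bigl(\Hn(\vartheta)-\Hn(\theta)\bigr)+\cE_n(\theta,\vartheta,\gamma)\Bigr\}.
\end{align*}

\begin{theorem}\label{tldi}
Assume [B1] and [B2]. For every admissible sequence $\lambda_n$,
\begin{align*}
\sup_{\theta\in\Theta}P_\theta\bigl(\Lambda_n(\theta)\ge\lambda_n\bigr)\le e^{-(1-o(1))\lambda_n}.
\end{align*}
\end{theorem}

\begin{proof}
For bounded $W\ge0$, the self-adjoint operator $e^{T\mathcal L-W}$ has norm $e^{-\cE(W)}$ on $L^2(dx)$. By the Feynman--Kac formula,
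\begin{align*}
E\Bigl[1_{\{|X_T|\le n\}}e^{-\frac1T\int_0^TW(X_t)dt}\Bigr]\le C\|p_0\|_{L^2}\,n^{{\sf d}/2}e^{-\cE(W)}.
\end{align*}
Combining this with (\ref{riemann}), we get for $0<s\le n$
\begin{align}
E\Bigl[1_{G_n}e^{-\frac sn\sum_i(|Z_i|\wedge\delta_n)^2}\Bigr]\le n^C\exp\Bigl\{-\cE\bigl((1-\delta_n)s(|g_{\theta,\vartheta}|\wedge\delta_n)^2\bigr)\Bigr\}, \label{fk}
\end{align}
because the error term $C/\delta_n$ contributes a power of $n$. By (\ref{mgf}) and (\ref{psi}), it follows that
\begin{align}
E\bigl[1_{G_n}e^{\gamma L(\vartheta)+\cE_n(\theta,\vartheta,\gamma)}\bigr]\le n^C. \label{evalue}
\end{align}

Divide $\Theta$ into $O(n^{4{\sf p}})$ cells of diameter at most $n^{-4}$. For each cell and each $\gamma$, choose a point $\tilde\vartheta$ of the cell at which the deterministic function $\cE_n(\theta,\cdot,\gamma)$ is within $1$ of its supremum over the cell. If $\Lambda_n(\theta)\ge\lambda_n$, then $\gamma L(\vartheta)+\cE_n(\theta,\vartheta,\gamma)\ge\lambda_n-1$ for some $\vartheta$ and $\gamma$. Since $\cE_n\le n\gamma$, we have $L(\vartheta)\ge-n$. On $G_n'$, Lemma \ref{lnet} gives $\gamma L(\tilde\vartheta)+\cE_n(\theta,\tilde\vartheta,\gamma)\ge\lambda_n-3$ at one of the chosen points. By (\ref{evalue}) and Markov's inequality,
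\begin{align*}
Q_\theta(\Lambda_n(\theta)\ge\lambda_n)\le n^Ce^{-\lambda_n}+Ce^{-cn}
\end{align*}
uniformly in $\theta$. Lemma \ref{ltransfer} completes the proof.
\end{proof}

\section{Probabilities of overfitting and underfitting}\label{sprob}

\subsection{Attainment of the curve}

Consider the selector
\begin{align*}
\hat\cJ_n=\Bigl\{j;\ \inf_{\theta\in\Theta,\ \theta_j=0}\Lambda_n(\theta)\ge\lambda_n\Bigr\}.
\end{align*}
The infimum is a continuous function of the data, since $\Hn(\theta)$ is so uniformly in $\theta$. The selector uses $a$, but it does not use $\theta^*$, $k$, $K$, $p_0$ or the drifts.

\begin{theorem}\label{tupper}
Assume [B1]--[B3]. Let $\lambda_n$ be admissible and define $\mu_n$ by (\ref{curve}). Then $\hat\cJ_n$ satisfies
\begin{align*}
\alpha_n\le e^{-(1-o(1))\lambda_n},\qquad\beta_n\le e^{-(1-o(1))\mu_n}.
\end{align*}
\end{theorem}

\begin{proof}
Overfitting at $\theta$ implies $\Lambda_n(\theta)\ge\lambda_n$, so the first bound is Theorem \ref{tldi}.

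Take $\gamma$ and $N$ from Lemma \ref{lF} for $(\lambda_n,\mu_n)$. By (\ref{curve}) we have $n\gamma(1-\gamma)=c_kN^{k+1}/K$, which grows faster than every power of $\log n$. The multiple $\gamma_n$ of $1/n$ nearest to $\gamma$ therefore satisfies $\gamma_n\sim\gamma$ and $1-\gamma_n\sim1-\gamma$. Since $\cE_n(\theta,\theta^*,\gamma_n)=\cE_n(\theta^*,\theta,1-\gamma_n)$, the definition of $\Lambda_n$ and Lemma \ref{lspec} give
\begin{align*}
(1-\gamma_n)\Lambda_n(\theta)+\gamma_n\Lambda_n(\theta^*)\ge\cE_n(\theta,\theta^*,\gamma_n)\ge(1-o(1))N
\end{align*}
uniformly in $\theta\in\Theta^-$ and in the data.

Underfitting means that $\Lambda_n(\theta)<\lambda_n$ for some $\theta\in\Theta^-$. Then $\gamma_n\Lambda_n(\theta^*)\ge\gamma\mu_n-o(N)$. As $N\le(k+1)\gamma\mu_n$, we obtain $\Lambda_n(\theta^*)\ge(1-o(1))\mu_n$, with a deterministic $o(1)$. The second bound follows from Theorem \ref{tldi} at $\theta^*$.
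\end{proof}

\subsection{Optimality of the curve}

We first estimate the probability that the covariate stays near a crossing.

\begin{lemma}\label{lsmall}
Assume [B3]. Let $\delta>0$, and let $I_n,V_n\to\infty$ satisfy $I_n^kV_n=Kn$. For large $n$ there is $\theta_n\in\Theta^-$ such that the event
\begin{align*}
B_n=\Bigl\{\max_i|g_{\theta_n}(X_{t_{i-1}})|\le\delta,\ \sum_ig_{\theta_n}(X_{t_{i-1}})^2\le e^{2\delta}V_n\Bigr\}
\end{align*}
satisfies $Q(B_n)\ge\frac12e^{-I_n}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lK}(iii) with $K'=e^\delta K$. Mollify $u$, and then replace it by the normalization of $(u^2+\tau e^{-2|y|^2})^{1/2}$ with a small $\tau>0$. This preserves the strict inequality in that lemma. Now $u=e^{-\Psi}$, where $\Psi$ is smooth and $\partial\Psi(y)=2y$ for large $|y|$. Choose $\epsilon>0$ and then $r=r_n\to0$ so that
\begin{align}
(1+\epsilon)^{k+1}\cI(u)^k\int\Pi^2u^2dy<K',\qquad r^2=\frac{(1+\epsilon)\cI(u)}{I_n}. \label{choice}
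\end{align}
Put $\theta_n=\theta_r$, $T_r=T/r^2$ and $\tilde X_t=r^{-1}a(x_r)^{-1}(X_{r^2t}-x_r)$ for $t\le T_r$. The diffusion $\tilde X$ has a drift $b_r$ with $|b_r|\le Cr$. Its diffusion coefficient $a_r$ and the inverse $a_r^{-1}$ are bounded, and both are within $Cr|y|$ of the identity matrix.

Let $\tilde Q$ be obtained from $Q$ by conditioning on $|\tilde X_0|\le1$ and replacing $b_r$ by $-\partial\Psi$. Under $\tilde Q$, It\^o's formula shows that every moment of $\tilde X_t$ is bounded uniformly in $t$ and $r$. With the Burkholder inequality, it also shows that $\sup_{t\le T_r}|\tilde X_t|^4$ has expectation $O(T_r)$. Hence
\begin{align}
\sup_{t\le T}|g_{\theta_n}(X_t)|\le Cr^k+Cr\sup_{t\le T_r}|\tilde X_t|=o_p(1). \label{supg}
\end{align}

The occupation measures ${\sf m}_r(f)=T_r^{-1}\int_0^{T_r}f(\tilde X_t)dt$ form a tight family of random probability measures. For $f\in C_c^\infty$, It\^o's formula gives ${\sf m}_r(\frac12\Delta f-\partial\Psi\cdot\partial f)\to0$ in probability. A probability measure annihilating all these functions is invariant for the diffusion with generator $\frac12\Delta-\partial\Psi\cdot\partial$ \citep[Echeverr\'ia's theorem;][Theorem 4.9.17]{ek}. The unique invariant law of this diffusion is $u^2dy$. In view of the moment bounds, ${\sf m}_r(f)\to\int fu^2dy$ in probability for every continuous $f$ of polynomial growth. Since $|g_{\theta_r,x_r,r}(y)-\Pi(y)|\le o(1)(1+|y|^{k+1})$, we obtain
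\begin{align}
\frac1T\int_0^Tg_{\theta_n}(X_t)^2dt=r^{2k}\Bigl(\int\Pi^2u^2dy+o_p(1)\Bigr). \label{intg}
\end{align}

The family $x_r$ is bounded, so $Q(|\tilde X_0|\le1)\ge cr^{\sf d}$. The Girsanov kernel $v_r=-a_r^{-1}(\partial\Psi+b_r)$ has linear growth, and under $\tilde Q$
\begin{align}
\log\frac{d\tilde Q}{dQ}=O\Bigl(\log\frac1r\Bigr)+O_p(\sqrt{T_r})+\frac{T_r}2{\sf m}_r(|v_r|^2)=\frac{\cI(u)+o_p(1)}{r^2}. \label{cost}
\end{align}
By (\ref{choice})--(\ref{cost}), the three inequalities
\begin{align*}
\sup_t|g_{\theta_n}(X_t)|\le\delta,\qquad\frac1h\int_0^Tg_{\theta_n}(X_t)^2dt\le\frac{K'n}{I_n^k}=e^\delta V_n,\qquad\frac{d\tilde Q}{dQ}\le\frac{e^{I_n}}2
\end{align*}
hold together with $\tilde Q$-probability at least $1/2$ for large $n$. They therefore hold with $Q$-probability at least $e^{-I_n}$. Intersect this event with $G_n$, and use (\ref{riemann}), $V_n\to\infty$ and $I_n=o(n)$.
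\end{proof}

\begin{theorem}\label{tlower}
Assume [B1]--[B3]. Let $\lambda_n$ be admissible, define $\mu_n$ by (\ref{curve}), and let $\epsilon>0$. For all large $n$, no selector satisfies both
\begin{align*}
\alpha_n\le e^{-(1+\epsilon)\lambda_n}\qquad\text{and}\qquad\beta_n\le e^{-(1+\epsilon)\mu_n}.
\end{align*}
\end{theorem}

\begin{proof}
Take $\gamma$, $I_n$ and $V_n$ from Lemma \ref{lF}, and $\theta_n$ and $B_n$ from Lemma \ref{lsmall}. Fix a path $X$ in $B_n$ and put $Z_i=g_{\theta_n,\theta^*}(X_{t_{i-1}})$. Let $M$ be the law under which the $\Delta_iY$ are independent centered normal variables with variances $h\sigma(X_{t_{i-1}},\theta_n)^2e^{2\gamma Z_i}$.

Under $M$, the logarithm of $dM/dQ_{\theta_n}(\cdot|X)$ has mean and variance
\begin{align*}
\frac12\sum_i(e^{2\gamma Z_i}-1-2\gamma Z_i)\le e^{4\delta}\gamma^2V_n,\qquad\frac12\sum_i(e^{2\gamma Z_i}-1)^2\le C\gamma^2V_n.
\end{align*}
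By Chebyshev's inequality it is at most $e^{5\delta}\gamma^2V_n+C$ with probability at least $3/4$, where $C$ depends only on $\delta$. The same holds for $\theta^*$, with $1-\gamma$ in place of $\gamma$. Consequently, every event $B$ with $M(B)\ge1/2$ satisfies
\begin{align}
Q_{\theta_n}(B|X)\ge c\exp(-e^{5\delta}\gamma^2V_n),\qquad Q_{\theta^*}(B|X)\ge c\exp(-e^{5\delta}(1-\gamma)^2V_n). \label{twopoint}
\end{align}

Choose $j\in\cJ(\theta^*)\setminus\cJ(\theta_n)$. For any selector and any path in $B_n$, one of the events $\{j\in\cJ_n\}$ and $\{j\notin\cJ_n\}$ has $M$-probability at least $1/2$. One of these two cases occurs on a set of paths of $Q$-probability at least $e^{-I_n}/4$. By (\ref{twopoint}) and Lemma \ref{lF},
\begin{align*}
Q_{\theta_n}(j\in\cJ_n)\ge c\exp(-e^{5\delta}\lambda_n)\qquad\text{or}\qquad Q_{\theta^*}(j\notin\cJ_n)\ge c\exp(-e^{5\delta}\mu_n).
\end{align*}
Take $\delta$ with $e^{5\delta}<1+\epsilon$ and apply Lemma \ref{ltransfer}.
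\end{proof}

Theorems \ref{tupper} and \ref{tlower} identify the boundary of the attainable region up to factors $1+o(1)$ in the exponents. For $k=1$, they give (\ref{product}) by Lemma \ref{lK}(ii).

\section{An explicit selector}\label{sexp}

When $k=1$, the ground state energy can be replaced by a realized absolute variation \citep{bs}. Define
\begin{align*}
D_n(\theta,\vartheta)&=\sum_{i=1}^n\bigl|g_{\theta,\vartheta}(X_{t_i})-g_{\theta,\vartheta}(X_{t_{i-1}})\bigr|,\\
R_n(\theta,\vartheta)&=\frac\pi{16}\Bigl(D_n(\theta,\vartheta)-\frac{\sqrt n}{\log n}\Bigr)_+^2,\\
\tilde\Lambda_n(\theta;\lambda)&=\max_{\vartheta\in\Theta}\Bigl\{\Hn(\vartheta)-\Hn(\theta)+\frac{R_n(\theta,\vartheta)}\lambda\Bigr\},
\end{align*}
and
\begin{align*}
\tilde\cJ_n=\Bigl\{j;\ \min_{\theta\in\Theta,\ \theta_j=0}\tilde\Lambda_n(\theta;\lambda_n)\ge\lambda_n\Bigr\}.
\end{align*}
This selector uses no knowledge of the law of $X$. Note the sign of the added term: it favors alternatives that differ strongly from $\theta$, whereas a shrinkage penalty would discourage them.

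\begin{lemma}\label{lsuper}
Let $g=g_{\theta,\vartheta}$, $\zeta=a'\partial g$, $0<\eta<1\wedge T$ and $U_t=|g(X_t)|\wedge\eta^3$. There is a constant $C_1$, independent of $\theta$, $\vartheta$ and $\eta$, such that for every $\omega>0$
\begin{align*}
E\biggl[\exp\biggl\{\frac\omega2\Bigl(\int_0^T|\zeta(X_t)|dt-C_1\eta\Bigr)-(1+C_1\eta)\frac{\omega^2}2\int_0^TU_t^2dt\biggr\}\biggr]\le e^{C_1\eta^{-7}}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\delta=\eta^3$ and
\begin{align*}
\chi(z)=\delta^2\Bigl(1-\cos\frac z\delta\Bigr),\qquad\rho=(|\zeta|^2+\eta^2)^{-1/2},\qquad\phi(t)=1\wedge\frac{T-t}\eta.
\end{align*}
At $z=g(X_t)$ we have $0\le\chi\le2\delta U_t$, $|\chi'|\le U_t$ and $\chi''\ge1-2U_t/\delta$. Moreover $\rho|\zeta|\le1$, $\rho|\zeta|^2\ge|\zeta|-\eta$ and $|\partial^m\rho|\le C\eta^{-1-m}$ for $m\le2$.

Write It\^o's formula for $\Phi_t=\phi(t)\rho(X_t)\chi(g(X_t))$ as $d\Phi_t=f_tdt+m_t\cdot d\tilde w_t$. Then
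\begin{align*}
|m_t|&=\phi\,|\rho\chi'\zeta+\chi a'\partial\rho|\le(1+C\eta)U_t,\\
f_t&=\dot\phi\rho\chi+\phi\Bigl(\frac12\rho\chi''|\zeta|^2+\rho\chi'\mathcal Lg+\chi'\,\zeta\cdot a'\partial\rho+\chi\mathcal L\rho\Bigr)\ge\frac\phi2(|\zeta|-\eta)-C\eta^{-3}U_t.
\end{align*}
Since $\Phi_T=0\le\Phi_0$ and $\zeta$ is bounded,
\begin{align*}
-\int_0^Tm_t\cdot d\tilde w_t\ge\frac12\Bigl(\int_0^T|\zeta(X_t)|dt-C\eta\Bigr)-C\eta^{-3}\int_0^TU_tdt.
\end{align*}
Insert these bounds into $E[\exp(-\omega\int m\cdot d\tilde w-\frac{\omega^2}2\int|m|^2dt)]\le1$, and use the inequality $C\omega\eta^{-3}U_t\le\eta\omega^2U_t^2+C^2\eta^{-7}$.
\end{proof}

\begin{theorem}\label{texp}
Assume [B1] and [B2], and let $\lambda_n$ be admissible. Then
\begin{align}
\sup_{\theta\in\Theta}P_\theta\bigl(\tilde\Lambda_n(\theta;\lambda_n)\ge\lambda_n\bigr)\le e^{-(1-o(1))\lambda_n}. \label{ldi2}
\end{align}
If moreover [B3] holds with $k=1$, then $\tilde\cJ_n$ satisfies
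\begin{align*}
\alpha_n\le e^{-(1-o(1))\lambda_n},\qquad\beta_n\le e^{-(1-o(1))Kn/\lambda_n}.
\end{align*}
\end{theorem}

\begin{proof}
By Lemma \ref{ltransfer} we may work under $Q_\theta$. Put $\eta=(\log n)^{-2}$ and $\lambda=\lambda_n$. Let $\Theta_n$ be an $n^{-4}$-net of $\Theta$ with $O(n^{4{\sf p}})$ points, chosen to contain an $n^{-4}$-net of each set $\{\theta\in\Theta;\theta_j=0\}$.

\emph{Step 1: the realized variation.} The $i$-th summand of $D_n(\theta,\vartheta)$ is at most $Co_i$, and its conditional mean is $\sqrt{2h/\pi}\,|\zeta(X_{t_{i-1}})|+O(h)$. After centering, the summands are martingale differences that are conditionally sub-Gaussian with variance factor $Ch$. On $G_n$, the sum $h\sum|\zeta(X_{t_{i-1}})|$ is within $C/\sqrt n$ of the corresponding integral. Hence
\begin{align}
\biggl|\frac{\sqrt\pi}4D_n(\theta,\vartheta)-\sqrt{\frac n{8T}}\int_0^T|\zeta(X_t)|dt\biggr|\le\eta\sqrt n\qquad\text{for all }\vartheta\in\Theta_n \label{rv}
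\end{align}
on an event $G_n''\subset G_n'$ whose complement has probability at most $n^Ce^{-cn\eta^2}$. This is negligible against $e^{-\lambda_n}$ for every admissible sequence. On $G_n$ we also have $R_n\le Cn$, and moving $\vartheta$ by $n^{-4}$ changes $D_n$ by $o(1)$.

\emph{Step 2: proof of (\ref{ldi2}).} Put
\begin{align*}
S(\vartheta)=\sqrt{\frac n{8T}}\Bigl(\int_0^T|\zeta(X_t)|dt-C_1\eta\Bigr)_+,\qquad\kappa=\Bigl(\frac{1-3\eta^3}{1+C_1\eta}\Bigr)^{1/2}.
\end{align*}
Combine (\ref{mgf}), (\ref{psisum}) with $\delta=\eta^3$, and Lemma \ref{lsuper} with $\omega=\kappa\sqrt{2\gamma(1-\gamma)/h}$. For every $\gamma\in(0,1)$ we obtain
\begin{align}
E\Bigl[1_{G_n}\exp\bigl\{\gamma L(\vartheta)+2\kappa\sqrt{\gamma(1-\gamma)}\,S(\vartheta)\bigr\}\Bigr]\le1+e^{C\eta^{-7}}, \label{evalue2}
\end{align}
where the term $1$ accounts for the event $\{S(\vartheta)=0\}$.

Suppose that $G_n''$ occurs and that $L(\vartheta)+R_n(\theta,\vartheta)/\lambda\ge\lambda$ for some $\vartheta$. Let $\tilde\vartheta$ be a nearest point of $\Theta_n$. Since $\eta=o(1/\log n)$, (\ref{rv}) gives $R_n(\theta,\vartheta)\le S(\tilde\vartheta)^2$ for large $n$. Let $m=\lfloor S(\tilde\vartheta)\rfloor+1\le C\sqrt n$. By Lemma \ref{lnet}, $L(\tilde\vartheta)\ge\lambda-m^2/\lambda-1$. For $\gamma=\lambda^2/(\lambda^2+m^2)$ it follows that
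\begin{align*}
\gamma L(\tilde\vartheta)+2\kappa\sqrt{\gamma(1-\gamma)}\,S(\tilde\vartheta)\ge\lambda\frac{\lambda^2-m^2+2\kappa m^2}{\lambda^2+m^2}-2\ge(2\kappa-1)\lambda-2.
\end{align*}
By (\ref{evalue2}) and a union bound over $\tilde\vartheta$ and $m$, the probability of this is at most $n^C\exp\{C(\log n)^{14}-(2\kappa-1)\lambda\}$. As $\kappa\to1$, this proves (\ref{ldi2}) and the bound on $\alpha_n$.

\emph{Step 3: underfitting.} We now work under $Q_{\theta^*}$. Fix $0<K'<K''<K$ and put $\mu=K'n/\lambda$, which is admissible. Since $R_n$ is symmetric, underfitting implies that
\begin{align*}
L(\theta)>R_n(\theta^*,\theta)/\lambda-\lambda\qquad\text{for some }\theta\in\Theta^-.
\end{align*}
If $R_n(\theta^*,\theta)\ge K'n=\lambda\mu$, then $L(\theta)+R_n(\theta^*,\theta)/\mu>\mu$, and hence $\tilde\Lambda_n(\theta^*;\mu)\ge\mu$. By Step 2, this has probability at most $e^{-(1-o(1))\mu}$.

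Suppose instead that $R_n(\theta^*,\theta)<K'n$ and that $G_n''$ occurs. Take $\tilde\theta\in\Theta_n\cap\Theta^-$ within $n^{-4}$ of $\theta$, and take $\delta_0<1/3$ from Lemma \ref{lK}(ii). Let $\tau$ be the Lebesgue measure of $\{t;|g_{\tilde\theta}(X_t)|>\delta_0\}$. By (\ref{rv}),
\begin{align*}
\sqrt{K'}\ge(1-\tau/T)\sqrt{K''}-o(1),
\end{align*}
so $\tau\ge c$. Also $L(\tilde\theta)\ge-\lambda-1$ by Lemma \ref{lnet}. For a fixed $\tilde\theta$, on $G_n\cap\{\tau\ge c\}$, (\ref{mgf}) and (\ref{psisum}) with $\gamma=1/2$ and $\delta=\delta_0$ give
\begin{align*}
Q_{\theta^*}\bigl(L(\tilde\theta)\ge-\lambda-1\,\big|\,X\bigr)\le Ce^{\lambda/2-cn}.
\end{align*}
The sum of these bounds over $\tilde\theta$ is exponentially small in $n$. Letting $K'\uparrow K$ finishes the proof.
\end{proof}

\section{Application}\label{sapp}

\subsection{Computation of $K$}

\begin{example}[Log-linear volatility]
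Let ${\sf p}={\sf d}$ and $\sigma(x,\theta)=e^{\theta'x}$. Then [B1] holds, and [B3](T) holds at every $\theta^*\ne0$. If $a$ is constant, Lemma \ref{lK}(ii) gives $K=\frac T8\min_{\theta\in\Theta^-}(\theta-\theta^*)'A(\theta-\theta^*)$. When $\Theta$ is large enough to contain the minimizers over the hyperplanes $\{\theta_j=0\}$, the boundary is
\begin{align*}
\log\alpha_n\cdot\log\beta_n\sim\frac{nT}8\min_{j\in\cJ(\theta^*)}\frac{(\theta_j^*)^2}{(A^{-1})_{jj}}.
\end{align*}
\end{example}

\begin{example}[A tangency]
Let ${\sf d}=1$, $a=1$, $\sigma(x,\theta)=\exp(\theta_1+\theta_2\sin x)$, $\Theta=[-M,M]^2$ and $\theta^*=(0,\theta_2^*)$ with $0<\theta_2^*<M$. For $\theta\in\Theta^-$ we have $g_\theta=\theta_1-\theta_2^*\sin x$, so (A) holds with $k=2$. The set $\cP$ consists of the polynomials $\pm\theta_2^*\{(y-y_0)^2/2-z\}$ with $y_0,z\in\R$. By (\ref{ground}) and a change of scale,
\begin{align*}
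K=\frac{\nu_0^3(T\theta_2^*)^2}{27},\qquad\nu_0=\inf_{z\in\R}\ \inf{\rm spec}\Bigl(-\frac{d^2}{dy^2}+\Bigl(\frac{y^2}2-z\Bigr)^2\Bigr).
\end{align*}
This is the operator of \cite{mo}, and numerically $\nu_0\approx0.57$ \citep[Table 1]{hp}. The balanced point of the curve is $\lambda_n=\mu_n=\nu_0\{n(T\theta_2^*)^2/16\}^{1/3}$.
\end{example}

\begin{example}
The function $\sigma(x,\theta)=\exp(\sum_j\theta_j\sin x_j)$ used in the simulation of \cite{ky} satisfies [B3](A) when $a$ is constant. At a critical point of $g_\theta$ the Hessian does not vanish, so $k\le2$. If two nonzero coordinates of $\theta^*$ are equal, as they are in that simulation, then $k=2$. To see this, set both coordinates to zero and take the corresponding components of $x$ equal to $\pi/2$ and $-\pi/2$. The covariate process simulated there does not satisfy [B2], so our theorems cover their volatility function but not their design.
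\end{example}

\subsection{Comparison with the Bridge}

We take the weight $\xi_n=n^{q'/2}$ as in \cite{ky}.

\begin{proposition}\label{pbridge}
Let ${\sf p}=1$ and $\sigma(x,\theta)=e^{\theta f(x)}$, and assume [B1]--[B3] with $k=1$. Let $\hat\theta_n$ maximize $\Hn(\theta)-n^{q'/2}|\theta|^q$ over $\Theta$, where $0<q<q'<1$. Then, as $n\to\infty$,
\begin{align*}
\log P_{\theta^*}(\hat\theta_n=0)\sim-2\sqrt{Kn},\qquad\log P_0(\hat\theta_n\ne0)\ge-Cn^{\frac{q'-q}{2-q}}.
\end{align*}
\end{proposition}

\begin{proof}
By Lemma \ref{ltransfer} we work with $(Q_\theta)$. Rescaling $f$, we may assume $\theta^*=1$. The weight then becomes a constant multiple $\xi_n$ of $n^{q'/2}$. Put $Z_i=f(X_{t_{i-1}})$ and $v=\sum Z_i^2$.

Fix $t\in(0,1/2)$. If $\hat\theta_n=0$, then $\Hn(t)-\Hn(0)\le\xi_n$. Under $Q_1$,
\begin{align*}
E\bigl[e^{-(\Hn(t)-\Hn(0))/t}\big|X\bigr]=\prod_i\varpi(Z_i)^{-1/2},\qquad\varpi(z)=e^{-2z}+\frac{1-e^{-2tz}}t.
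\end{align*}
The derivative of $\varpi$ has the sign of $z$, and $\varpi(z)=1+2(1-t)z^2+O(z^3)$. Hence $\frac12\log\varpi(z)\ge(1-2t)(|z|\wedge\delta_n)^2$ for large $n$. By (\ref{fk}) and Lemma \ref{lspec},
\begin{align*}
Q_1(\hat\theta_n=0)\le n^C\exp\bigl\{\xi_n/t-(2-o(1))\sqrt{(1-2t)Kn}\bigr\}+Ce^{-cn}.
\end{align*}
Since $\xi_n=o(\sqrt n)$ and $t$ is arbitrary, this is the upper bound in the first assertion.

For the lower bound, take $B_n$ from Lemma \ref{lsmall} with $I_n=V_n=\sqrt{Kn}$. Here $\Theta^-=\{0\}$. On $B_n$ and under $Q_0$, (\ref{mgf}) gives
\begin{align*}
\Hn(\theta)-\Hn(0)\le\theta\sum_iZ_i(\varepsilon_i^2-1)-c\theta^2\sum_iZ_i^2\varepsilon_i^2\qquad(\theta\in\Theta).
\end{align*}
Apply Chebyshev's inequality to the first sum, and Markov's inequality to $\sum Z_i^21_{\{\varepsilon_i^2<c'\}}$ with a small $c'$. With conditional probability at least $1/2$, the first sum is at most $C\sqrt v$ in absolute value and the second is at least $cv$. In that case, for large $n$ and every $\theta\ne0$,
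\begin{align*}
\Hn(\theta)-\Hn(0)\le C|\theta|\sqrt v-c\theta^2v\le C(|\theta|\sqrt v)^q<\xi_n|\theta|^q,
\end{align*}
and so $\hat\theta_n=0$. The derivation of (\ref{twopoint}) applies with $\gamma=0$, that is, with $M=Q_0(\cdot|X)$. It gives $Q_1(\hat\theta_n=0)\ge c\exp\{-(1+e^{5\delta})\sqrt{Kn}\}$, and $\delta>0$ is arbitrary.

For the second assertion, note that $f(X_0)\ne0$ almost surely. There is thus an event of $Q$-probability at least $1/2$ on which $v\ge cn$ and $\max|Z_i|\le C$. Put $\theta_n=C_2(\xi_n/n)^{1/(2-q)}$, so that $n\theta_n^2=C_2^{2-q}\xi_n\theta_n^q\asymp n^{(q'-q)/(2-q)}$. On that event and under $Q_{\theta_n}(\cdot|X)$, the log likelihood ratio $\Hn(\theta_n)-\Hn(0)$ has mean $(1+o(1))\theta_n^2v$ and variance $O(\theta_n^2v)$. If $C_2$ is large, it lies in $(\xi_n\theta_n^q,Cn\theta_n^2]$ with probability tending to one, and then $\hat\theta_n\ne0$. Changing the measure, we get $Q_0(\hat\theta_n\ne0)\ge ce^{-Cn\theta_n^2}$.
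\end{proof}

In the setting of Proposition \ref{pbridge}, take $\lambda_n$ to be a sufficiently large multiple of $n^{(q'-q)/(2-q)}$. By Theorem \ref{texp}, for large $n$ the selector $\tilde\cJ_n$ overfits less often than the Bridge, and it satisfies
\begin{align*}
\beta_n\le\exp\bigl(-cn^{\frac{2-q'}{2-q}}\bigr),\qquad\frac{2-q'}{2-q}>\frac12.
\end{align*}
For the values $q=0.3$ and $q'=2/3$ used by \cite{ky}, the power of $n$ in the underfitting exponent rises from $1/2$ to $40/51$.

Smaller weights do not help. Let $0<\xi_n\le n^{q/2}$. Lowering the weight can only enlarge the event $\{\hat\theta_n\ne0\}$, so Proposition \ref{pbridge}, with $q'$ close to $q$, shows that the overfitting exponent is $O(n^\epsilon)$ for every $\epsilon>0$. This range is excluded by Condition [A6] of \cite{ky}, under which they prove selection consistency. We do not estimate the underfitting exponent there. Our comparison with the Bridge, including the sentence in the abstract, is restricted to their range $0<q<q'<1$.

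\end{document}
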